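# Improved Bounds for Non-Adaptive Cascaded Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascaded test is an ordered list of items whose outcome is the earliest defective on the list. Let $T(N,K)$ be the least number of non-adaptive cascaded tests that identify any set of at most $K$ defectives among $N$ items. Mirza, Karamchandani and Balachandran proved a lower bound of about $K^2/4$, and a theorem of Kierstead on poset dimension gives about $\frac1{16}K^2\log_K N$ for intermediate $K$. We prove that $T(N,K)\ge 0.26\,K^2\log_K N$ whenever $C\log\log N\le K\le N^{1/C}$, where $C$ is an absolute constant. A second bound improves both earlier ones for $K=\Theta(N^\alpha)$, for every fixed $\alpha\in(0,1/2)$ and large $N$. We also show that $\lceil0.61K^2\ln N\rceil$ tests suffice for large $N$, and that $K^2/2$ tests suffice when $N=K^2$ and $K\ge16$ is a power of four. These results improve leading constants. The order of $T(N,K)$ remains open in general.

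## I. Introduction

Group testing, which goes back to Dorfman [1], asks for a few defective items to be found by testing pools. With binary outcomes and no adaptivity, the basic designs are disjunct matrices. D'yachkov and Rykov [2] showed that a $K$-disjunct matrix with $N$ columns needs $(\frac12-o(1))K^2\log_KN$ rows as $N$ and then $K$ tend to infinity; see also [3].

Mirza, Karamchandani and Balachandran [4] introduced *cascaded* tests, in which a pool is ordered and its first defective is reported. They proved that
$$T(N,K)\ge\left\lfloor\tfrac{K+1}2\right\rfloor\left\lceil\tfrac{K+1}2\right\rceil$$
once $N$ exceeds $K^2/4+O(K)$, and gave designs of size $\mathrm{poly}(\log\log N)$ for constant $K$. They left the case of general $K$ open. Recovery with small error probability was later studied in [5].

The zero-error problem also has an older history. Feasible designs correspond to Dushnik's *$K$-suitable* families of permutations [6], which determine the order dimension of the $1$-sets and $(K-1)$-sets of an $N$-set. The following bounds are known.

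- Dushnik's results already contain the lower bound of about $K^2/4$.
- For fixed $K\ge3$, the order of $T(N,K)$ is $\log\log N$ [7].
- Füredi and Kahn [8] proved $T(N,K)\le K^2(1+\ln(N/K))$.
- Kierstead [9] proved an upper bound of order $K^2\log_K^2N$, and the best lower bound we know of for intermediate $K$. In the form recorded in [10], it is
$$T(N,k+1)\ge\tfrac1{16}k^2\log_kN,\qquad \log_2\log_2N<k<2\sqrt N-2.$$

Our main result raises Kierstead's constant by a factor of more than four.

**Theorem 1.** *There is an absolute constant $C$ such that, if $K\ge2$ and $C\log\log N\le K\le N^{1/C}$, then*
$$T(N,K)\ge0.26\,K^2\log_KN.$$

The next result covers small powers of $K$ as well.

**Theorem 2.** *For each integer $d\ge2$ there is a constant $C_d$ such that, if $K\ge C_d$ and $N\ge C_dK^d$, then*
$$T(N,K)\ge\frac{d^2}{5.04d+2}\,K^2.$$

For $d=2,3,4$ the coefficient exceeds $0.33$, $0.52$ and $0.72$, respectively. For every $d\ge2$ it exceeds $\max\{\frac14,\frac{d+1}{16}\}$, the most that the earlier bounds give asymptotically when $N=O(K^{d+1})$.

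The constant $1/4$, which Theorem 1 passes, is a natural barrier. Run every pool of a $k$-disjunct matrix in both increasing and decreasing order. This standard device gives a feasible cascaded design for $K=2k+2$: among $2k+1$ other items, either at most $k$ are smaller than a given item or at most $k$ are larger. Hence a constant $c$ for cascaded tests yields the constant $2c$ for disjunct matrices in the same range, and $c=1/4$ corresponds to the constant in [2].

The proofs attach to each item a vector of weights on the tests. Feasibility forces these vectors to be large while their pairwise overlaps are small. For Theorem 1 we limit such families by a weighted version of the McEliece–Rodemich–Rumsey–Welch (MRRW) bound [11]. We derive it by adapting the pretty good measurement method of Alrabiah and Guruswami [12].

Section II fixes notation and Section III constructs the weights. The lower bounds are proved in Section IV. Section V gives the two upper bounds, and Section VI lists what remains open.

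## II. Problem Formulation

Let $V$ be the set of $N$ items, and index the tests by $[T]=\{1,\dots,T\}$, allowing repetitions. By [4, Theorem 1], a design is *feasible* exactly when, for every $K$-set $\mathcal K\subseteq V$ and every $v\in\mathcal K$, some test has $v$ as its first member of $\mathcal K$. Appending omitted items to a test preserves this property. For lower bounds we therefore assume that each test orders all of $V$.

For distinct items $u,v$, let $B_{uv}$ be the set of tests in which $u$ precedes $v$. We say that $u$ *blocks* $v$ in these tests. Then:

- $B_{uv}$ and $B_{vu}$ partition $[T]$;
- in a feasible design, at least $K$ items are needed to block $v$ in all tests.

The *overlap* of $z,z'\in[0,1]^T$ is
$$\Lambda(z,z')=\sum_t\min\{z(t),z'(t)\}.$$
For a family $(z_v)_{v\in U}$, let $\bar n(s)$ be the average number of entries of $z_v$ exceeding $s$. If $p_t(s)$ is the fraction of $v\in U$ with $z_v(t)>s$, then Cauchy–Schwarz gives
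$$\frac1{|U|^2}\sum_{u,v\in U}\Lambda(z_u,z_v)=\int_0^1\sum_tp_t(s)^2\,ds\ge\frac1T\int_0^1\bar n(s)^2\,ds.\tag{1}$$

We use two functions on $[0,1]$:
$$h(a)=\int_0^a\ln\tfrac1s\,ds=a\left(1+\ln\tfrac1a\right),$$
$$I(a)=\int_0^a\ln^2\tfrac1s\,ds=a\left(\ln^2\tfrac1a+2\ln\tfrac1a+2\right).$$

## III. Non-Adaptive Setting

Both lower bounds are proved by contradiction along a sequence of pairs $(N,K)$ with $K\to\infty$. There are two regimes, each with an integer parameter $m$.

- **Regime A:** $d:=\log_KN\to\infty$ and $K/\log\log N\to\infty$. Put $m=\lfloor(1-1/\sqrt{\ln K})\,d\rfloor$.
- **Regime B:** $d\ge2$ is a fixed integer and $N/K^d\to\infty$. Put $m=d$.

Throughout this section, suppose that there are feasible designs with $T=\lfloor cK^2m\rfloor$ tests, where $c>0$ is fixed. In both regimes $T=o(N)$.

### A. Blocking a given set of tests

The first lemma is in the spirit of the counting arguments of [3] and [9].

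**Lemma 1.** *There is a set $V_0$ of at least $N/2$ items with the following property. For every $v\in V_0$ and $R\subseteq[T]$, at most $2|R|/m+o(K)$ items suffice to block $v$ in all tests of $R$. The error term is uniform in $v$ and $R$.*

*Proof.* Call a nonempty $G\subseteq[T]$ *safe* for $v$ if $|G\cap B_{uv}|<|G|/2$ for all $u\ne v$. Since $B_{uv}$ and $B_{vu}$ partition $[T]$, each $G$ is safe for at most one item.

We choose integers $1\le m_0\le m<r$ such that, eventually,
$$\binom Tm\le\frac N4\binom rm,\qquad\sum_{i=1}^{m_0}\binom Ti\le\frac N4,\qquad \frac r{m_0}+\log_2m_0=o(K).\tag{2}$$
Note that $\binom Tm/\binom rm\le(T/(r-m))^m$.

In Regime B, take $m_0=1$ and let $r/K\to0$ sufficiently slowly. In Regime A, take $m_0=\lfloor d/3\rfloor$ and $r=\lceil Kd/\ln K\rceil$. Then $(T/(r-m))^m\le(O(K\ln K))^m=o(N)$. The sum in (2) is at most $(eT/m_0)^{m_0}\le(O(K^2))^{d/3}=o(N)$. Finally, $r/m_0=O(K/\ln K)$ and $\log_2m_0\le\log_2\log_2N=o(K)$.

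Let $V_0$ consist of the items that have fewer than $\binom rm$ safe $m$-sets and no safe set of size at most $m_0$. By (2), $|V_0|\ge N/2$.

Fix $v\in V_0$, and repeatedly choose a blocker and delete the tests it blocks from $R$.

1. While $|R|\ge r$, some $m$-subset of $R$ is not safe, so we can delete at least $m/2$ tests per step.
2. While $m_0\le|R|<r$, we can delete at least $m_0/2$ tests per step.
3. After that, we can delete at least half of the remaining tests per step.

The last two stages take at most $2r/m_0+\log_2m_0+1=o(K)$ steps. ∎

### B. Weights

We now choose blockers at random, and use Lemma 1 for the tests they miss. The weights are the miss probabilities under an optimal choice.

**Lemma 2.** *There are vectors $z_v\in(0,1]^T$, for $v\in V_0$, such that $\Lambda(z_u,z_v)\le m$ whenever $u\ne v$, and, uniformly in $v$,*
$$\sum_th(z_v(t))\ge\Big(\frac1{2\sqrt c}-o(1)\Big)\sqrt{Tm}.$$

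*Proof.* Fix $v\in V_0$. Choose nonnegative reals $(y_u)_{u\ne v}$ minimizing
$$\frac m2\sum_uy_u+\sum_tz_v(t),\qquad\text{where}\quad z_v(t)=\exp\Big(-\sum_{u:\,t\in B_{uv}}y_u\Big).$$
A minimizer exists because the objective tends to infinity with $\sum_uy_u$. Optimality gives
$$\sum_{t\in B_{uv}}z_v(t)\le\frac m2,\quad\text{with equality if }y_u>0.\tag{3}$$
Adding (3) for the ordered pairs $(u,v)$ and $(v,u)$ proves the overlap bound. Multiplying (3) by $y_u$ and summing over $u$ gives
$$\frac m2\sum_uy_u=\sum_tz_v(t)\ln\frac1{z_v(t)}.$$

Select each $u\ne v$ independently with probability $1-e^{-y_u}\le y_u$. The probability that no selected item blocks $v$ in test $t$ is $z_v(t)$. Apply Lemma 1 to the set of such tests. Every outcome uses at least $K$ blockers in total, so taking expectations gives
$$K\le\sum_uy_u+\frac2m\sum_tz_v(t)+o(K)=\frac2m\sum_th(z_v(t))+o(K).$$
The claim follows from $Km\sim\sqrt{Tm/c}$. ∎

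On a positive fraction of the items, the weights can be rounded so that they all have the same distribution of entries.

**Lemma 3.** *Fix $c'>c$. After passing to a subsequence, there are a fixed nonempty finite set $\Sigma\subset(0,1]$, fixed numbers $x_a>0$ for $a\in\Sigma$, a set $W$ of $\Omega(N)$ items, and words $w_v\in(\Sigma\cup\{0\})^T$ for $v\in W$, such that:*

1. *each word has exactly $\lfloor x_a\sqrt{Tm}\rfloor$ entries equal to $a$, for every $a\in\Sigma$;*
2. *$\Lambda(w_u,w_v)\le m$ for distinct $u,v\in W$;*
3. *the function $n(s)=\sum_{a>s}x_a$ satisfies*
$$\Big(\int_0^1n(s)\ln\tfrac1s\,ds\Big)^2\ge\frac1{4c'}.\tag{4}$$

The proof is given in Appendix A.

## IV. Optimal Testing Design

We contradict (4) by bounding $n$ from above. Let $b=\max\Sigma$ and $\delta=\sqrt{m/T}=\Theta(1/K)$.

### A. Shortening

We use the usual shortening argument for constant-weight codes. Each word has $r_b=\lfloor x_b\delta T\rfloor$ entries equal to $b$, and $m=o(r_b)$. Let $0\le k\le m$. By averaging, there are $k$ coordinates and a set $U\subseteq W$ whose words all equal $b$ on those coordinates, with
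$$|U|\ge|W|\binom{r_b}k\Big/\binom Tk\ge|W|\,(x_b\delta/2)^k.\tag{5}$$
Replace these $k$ entries by zero. The resulting words $w'_v$ satisfy
$$\Lambda(w'_u,w'_v)\le m-kb\qquad(u,v\in U,\ u\ne v).\tag{6}$$

*Proof of Theorem 2.* If the theorem fails for some $d$, we obtain a sequence in Regime B with $c=d/(5.04d+2)$. Apply Lemma 3 with $c'=d/(5.04d+1.98)$, and shorten with $k=d-1$.

By (5), $|U|=\Omega(N/K^{d-1})$, so $|U|/K\to\infty$. Apply (1) to the words $w'_v$. Each has $O(K)$ nonzero entries, so the terms with $u=v$ contribute $o(1)$. Also $\bar n(s)=(n(s)+o(1))\sqrt{Td}$, uniformly in $s$. In the limit, (6) gives
$$d\int_0^bn(s)^2\,ds\le d-(d-1)b.$$
Since $n$ vanishes above $b$, (4) and Cauchy–Schwarz imply
$$1.26d+0.495=\frac d{4c'}\le(2-b)I(b)+(d-2)(1-b)I(b).$$

Both $(2-b)I(b)$ and $(1-b)I(b)$ are concave on $(0,1]$, because $I$ is increasing and concave. The first has value below $3.0041$ at $b=0.35$, and the second has value below $1.2574$ at $b=0.232$. At these points their derivatives have absolute value below $0.0023$. They are therefore at most $3.01$ and $1.26$ everywhere. The right side is thus at most $1.26d+0.49$, a contradiction. ∎

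### B. A weighted overlap bound

Inequality (1) uses a uniformly random pair of words. In a very large family there is a better distribution on pairs.

**Lemma 4.** *Fix a finite set $\Sigma\subset(0,1]$, positive numbers $(x_a)_{a\in\Sigma}$, and a symmetric positive semidefinite matrix $(g_{aa'})_{a,a'\in\Sigma}$ with nonnegative entries. Put*
$$j=\sum_{a,a'}x_ax_{a'}g_{aa'}^2,$$
*and fix $\beta>2j$. Suppose that $m\to\infty$ and $\delta=\sqrt{m/T}\to0$.*

*Let $(w_v)_{v\in U}$ be words in $(\Sigma\cup\{0\})^T$, each having exactly $\pi_aT$ entries equal to $a$, where $\pi_a=(x_a+o(1))\delta$ for $a\in\Sigma$. If $|U|\ge\delta^{-\beta m}$, then some distinct $u,v\in U$ satisfy*
$$\frac{\Lambda(w_u,w_v)}m\ge\sum_{a,a'}x_ax_{a'}\min(a,a')\,(1+g_{aa'})^2-o(1).$$

For a single nonzero symbol, this is the sparse limit of the MRRW bound for constant-weight codes [11]. The idea of proving such bounds with the pretty good measurement is from [12].

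*Proof Sketch.* Represent the words by unit vectors in a space of dimension much smaller than $|U|$. The squared entries of the square root of their normalized Gram matrix form a distribution on pairs. The small dimension makes equal pairs rare. A data processing inequality bounds the expected overlap from below, one coordinate at a time. Appendix B contains the full proof. ∎

### C. Lower Bound

*Proof of Theorem 1.* If no constant $C$ works, we obtain a sequence in Regime A with $T(N,K)<0.26K^2d$. Since $m\sim d$, Section III applies with $c=0.261$. Use Lemma 3 with $c'=0.262$.

Let $g$ and $j$ be as in Lemma 4, and let $\alpha\ge0$ satisfy $\alpha+2j<1$. Shorten with $k=\lfloor\alpha m\rfloor$. Since $|W|=\Omega(N)$ and $N\ge K^m$, (5) gives $|U|\ge\delta^{-(1-\alpha-o(1))m}$. Shortening changes the symbol frequencies by $o(\delta)$. Lemma 4 and (6) therefore yield
$$\alpha b+\sum_{a,a'}x_ax_{a'}\min(a,a')(1+g_{aa'})^2\le1.\tag{7}$$
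Scaling $\alpha$ and $g$ by a factor tending to $1$ shows that (7) also holds when $\alpha+2j=1$.

For a parameter $\theta\ge b$, take
$$g_{aa'}=\frac\zeta{2\theta-\zeta},\qquad\zeta=\min(a,a').$$
This matrix is positive semidefinite, because it is a nonnegative nondecreasing function of $\min(a,a')$. The corresponding $j=j(\theta)$ is continuous and tends to zero as $\theta\to\infty$.

If $j(b)\le1/2$, choose $\theta=b$. Otherwise choose $\theta>b$ with $j(\theta)=1/2$. Put $\alpha=1-2j$. In both cases $\alpha b=\theta-2\theta j$. We also have the identity
$$\zeta(1+g_{aa'})^2-2\theta g_{aa'}^2=\frac{2\theta\zeta}{2\theta-\zeta}=\int_0^\zeta\Big(1-\frac s{2\theta}\Big)^{-2}ds.$$
Thus (7) becomes
$$\int_0^\theta n(s)^2\Big(1-\frac s{2\theta}\Big)^{-2}ds\le1-\theta.$$
In particular $\theta<1$. Write $\theta=e^{-L}$ with $L>0$. By (4) and Cauchy–Schwarz,
$$\frac1{4c'}\le(1-\theta)\int_0^\theta\Big(1-\frac s{2\theta}\Big)^2\ln^2\tfrac1s\,ds=e^{-L}(1-e^{-L})\,q(L)=:f(L),$$
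where
$$q(L)=\tfrac7{12}L^2+\tfrac{14}9L+\tfrac{191}{108}.$$

The function $(q')^2-qq''$ is positive at zero and has derivative $q'q''>0$. Hence $q$ is log-concave on $(0,\infty)$, and so is $f$. Direct evaluation gives
$$f(4/3)<0.9473,\qquad-0.0045<(\ln f)'(4/3)<0.$$
It follows that $f(L)<0.9473\,e^{0.006}<0.954$ for all $L>0$. This contradicts $1/(4c')>0.954$. ∎

## V. Feasible Testing Designs

### A. A randomized design

The random construction of [8] improves if we condition on the positions of the item to be detected before taking the union bound. Constant-weight random coding plays the analogous role for disjunct matrices [13].

**Claim 1.** *For all sufficiently large $N$ and all $2\le K\le N$, we have $T(N,K)\le\lceil0.61K^2\ln N\rceil$.*

*Proof.* Take $2N$ items and $T=\lceil0.61K^2\ln N\rceil$ tests. Order test $t$ by independent uniform variables $X_v(t)\in[0,1]$. Condition on the variables of one item $v$. A given set of $K-1$ other items then blocks $v$ in all tests with probability $e^{-Y_v}$, where
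$$Y_v=-\sum_t\ln\big(1-(1-X_v(t))^{K-1}\big).$$
Each test contributes to $Y_v$ a term with mean
$$\sum_{i\ge1}\frac1{i(i(K-1)+1)}\ge\frac{\pi^2}{6K},$$
and with second moment at most $\int_0^\infty\ln^2(1-e^{-(K-1)x})\,dx=O(1/K)$.

Since $0.61\pi^2/6>1$, Chebyshev's inequality gives $Y_v\ge K\ln N$ with probability $1-O(1/\ln N)$. In that event, the probability that some $K-1$ items block $v$ everywhere is at most $\binom{2N}{K-1}N^{-K}\le2/N$. So the expected number of items that can be blocked in this way is $o(N)$. Choose an outcome with at most $N$ such items, and restrict the design to $N$ of the others. ∎

### B. An explicit design for $N=K^2$

**Claim 2.** *If $K\ge16$ is a power of four, then $T(K^2,K)\le K^2/2$.*

*Proof.* Write $K=2^{\ell+1}$, so that $\ell\ge3$ is odd. By [14], the quaternary Preparata code has minimum Lee distance $6$ and an $(\ell+1)\times K/2$ parity-check matrix $H$ over $\mathbb Z_4$ whose first row consists of ones.

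Take $V=\mathbb Z_4^{\ell+1}$, and call an item odd or even according to its first coordinate. For each of the $K^2/2$ odd items $t$, use the test
$$(t,\ t+He_1,\ t-He_1,\ \dots,\ t+He_{K/2},\ t-He_{K/2}).$$
An odd item is first in its own test and occurs in no other. An even item $v$ occurs in $K$ tests. It therefore suffices to show that any even $u\ne v$ precedes $v$ in at most one of them.

In a common test $t$, we have $u=t+Hy$ and $v=t+Hy'$ for distinct signed unit vectors $y,y'$. The vector $y-y'$ has Lee weight two, so the minimum distance implies that it is determined by $u-v$. If it is supported on two coordinates $i<i'$, then $u$ comes first only when $y$ is its component on coordinate $i$. If it equals $2e_i$, then $u$ comes first only when $y=e_i$. In both cases $t=u-Hy$ is determined. ∎

## VI. Discussion

In the range of Theorem 1, and for large $N$, we now have
$$0.26\,\frac{K^2\ln N}{\ln K}\le T(N,K)\le\lceil0.61K^2\ln N\rceil.$$
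The factor of order $\log K$ between these bounds remains, as it does for binary tests. Our lower bounds do not apply to constant $K$, and we have not computed $C$ or $C_d$. At $N=K^2$ with $K$ a power of four, [4] and Claim 2 place $T(N,K)/K^2$ between $1/4$ and $1/2$. It would be interesting to know whether the Preparata design is asymptotically optimal there.

## Appendix A: Proof of Lemma 3

Apply (1) to the vectors of Lemma 2. The left side is at most $m+T/|V_0|\le2m$, so $\int_0^1\bar n(s)^2\,ds\le2Tm$.

Fix $\varepsilon\in(0,1/2)$. By Cauchy–Schwarz,
$$\frac1{|V_0|}\sum_{v\in V_0}\sum_th(\min\{z_v(t),\varepsilon\})=\int_0^\varepsilon\bar n(s)\ln\tfrac1s\,ds\le\sqrt{2I(\varepsilon)Tm}.$$
At least half of the items in $V_0$ therefore satisfy
$$\sum_th(\min\{z_v(t),\varepsilon\})\le2\sqrt{2I(\varepsilon)Tm}.\tag{8}$$
For each such item, form $w_v$ from $z_v$ in three steps.

1. Replace the entries below $\varepsilon$ by zero. This lowers $\sum_th(z_v(t))$ by at most the right side of (8). By (8) again, only $O_\varepsilon(\sqrt{Tm})$ nonzero entries remain.
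2. Round each remaining entry down to a power of $1-\varepsilon$. Since $h$ is increasing and concave with $h(0)=0$, its $h$-value shrinks by at most the factor $1-\varepsilon$. The number $\ell$ of possible nonzero values depends only on $\varepsilon$.
3. For each such value $a$, let $x_a$ be the largest multiple of $\varepsilon/\ell$ for which $a$ occurs at least $x_a\sqrt{Tm}$ times. Keep $\lfloor x_a\sqrt{Tm}\rfloor$ occurrences and replace the rest by zero.

No entry has increased, so the overlaps are still at most $m$. Since $h\le1$,
$$\sum_ax_ah(a)\ge(1-\varepsilon)\Big(\frac1{2\sqrt c}-2\sqrt{2I(\varepsilon)}\Big)-\varepsilon-o(1).$$
For sufficiently small $\varepsilon$, this is eventually at least $1/(2\sqrt{c'})$. The left side equals $\int_0^1n(s)\ln\frac1s\,ds$, which gives (4).

The vector $(x_a)$ lies in a finite set depending only on $\varepsilon$. Hence $\Omega(N)$ items share one vector, and along a subsequence that vector is constant. Take these items as $W$, and let $\Sigma=\{a:x_a>0\}$. ∎

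## Appendix B: Proof of Lemma 4

We write $^*$ for transpose and $\preceq$ for the positive semidefinite order. For positive semidefinite matrices $\sigma,\rho$, with the range of $\sigma$ contained in that of $\rho$, define
$$Q(\sigma,\rho)=\operatorname{tr}\big(\sigma\rho^{-1/2}\sigma\rho^{-1/2}\big),$$
where the inverse is taken on the range of $\rho$. We use two facts.

- **(Q1)** $Q$ is jointly convex, and it does not increase when the same partial trace is applied to both arguments. These are the convexity and monotonicity results of [15] for Rényi parameter $2$.
- **(Q2)** $Q$ is nondecreasing in $\sigma$ and nonincreasing in $\rho$. This follows from operator monotonicity of $x\mapsto-x^{-1/2}$ and the inequality $\operatorname{tr}(XY)\ge0$ for $X,Y\succeq0$. For singular $\rho$, add a multiple of the identity and take a limit.

**Step 1: a vector for each symbol.** Work in $\mathbb R^{\Sigma\cup\{0\}}$. Put $\pi_0=1-\sum_{a\in\Sigma}\pi_a$, and extend $g$ by a zero row and column. Let $p$ be the unit vector with $p_a=\sqrt{\pi_a}$, and define
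$$S_{aa'}=p_ap_{a'}(1+g_{aa'}),\qquad k_a=(p_{a'}g_{aa'})_{a'},\qquad\psi_a=\frac{p+k_a}{\|p+k_a\|}.$$
Then $S\succeq0$, $\psi_0=p$ and $Se_a=p_a(p+k_a)$. Since $1\le\|p+k_a\|^2\le1+O(\delta)$,
$$(1-o(1))\,Se_ae_a^*S\preceq\pi_a\psi_a\psi_a^*\preceq Se_ae_a^*S.\tag{9}$$
Put $\gamma_a=1-\langle\psi_a,p\rangle^2$, so that $\gamma_a\le\|k_a\|^2$. For every $v\in U$,
$$\sum_t\gamma_{w_v(t)}\le T\sum_{a,a'}\pi_a\pi_{a'}g_{aa'}^2=(j+o(1))m.\tag{10}$$

**Step 2: a vector for each word.** Fix $j'$ with $j<j'<\beta/2$, and put $J=\lceil j'm\rceil$. Extend $p$ to an orthonormal basis. In the $T$-fold tensor power, let $\mathcal H$ be spanned by the product basis vectors having at most $J$ factors different from $p$. Then
$$\dim\mathcal H\le(e|\Sigma|T/J)^J=\delta^{-(2j'+o(1))m}.\tag{11}$$
Let $\Psi_v$ be the orthogonal projection of $\bigotimes_t\psi_{w_v(t)}$ onto $\mathcal H$, normalized to length one.

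The squared coordinates of $\bigotimes_t\psi_{w_v(t)}$ form a probability distribution on product basis vectors. Under it, the number $X$ of factors different from $p$ is a sum of independent Bernoulli variables with means $\gamma_{w_v(t)}$. By (10) and Chebyshev's inequality, $\Pr(X\le J-1)=1-o(1)$.

Separating coordinate $t$ from the others, we can write
$$\Psi_v=\psi_{w_v(t)}\otimes\phi+p\otimes\phi'.$$
Here $\phi$ is supported on basis vectors with at most $J-1$ factors different from $p$, and $\phi'$ on those with exactly $J$. Thus $\phi\perp\phi'$ and $\|\phi\|^2\ge\Pr(X\le J-1)$. The partial trace of $\Psi_v\Psi_v^*$ over all coordinates except $t$ is therefore
$$(1-\varepsilon_{v,t})\,\psi_{w_v(t)}\psi_{w_v(t)}^*+\varepsilon_{v,t}\,pp^*,\tag{12}$$
where $0\le\varepsilon_{v,t}=o(1)$ uniformly in $v$ and $t$.

**Step 3: a distribution on pairs.** Let $F$ be the matrix with columns $\Psi_v/\sqrt{|U|}$. Put
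$$\rho=FF^*,\qquad M=(F^*F)^{1/2},\qquad P(u,v)=M_{uv}^2.$$
Since $\operatorname{tr}M^2=1$, $P$ is a probability distribution on $U\times U$.

We have $0\le M_{vv}\le|U|^{-1/2}$, because $(M^2)_{vv}=1/|U|$. Also $\operatorname{tr}M\le\sqrt{\operatorname{rank}M}\le\sqrt{\dim\mathcal H}$. By (11) and $\beta>2j'$,
$$P(u=v)\le\sqrt{\dim\mathcal H/|U|}\le\delta^{\Omega(m)}=o(\delta).$$
Every word has $O(\delta T)$ nonzero entries. Pairs with $u=v$ therefore contribute $o(\delta^2T)=o(m)$ to $\mathbb E_P\,\Lambda(w_u,w_v)$.

**Step 4: the expected overlap.** Fix $A\subseteq\Sigma$. Let $D_t$ be the diagonal matrix indexed by $U$ with entries $\mathbf 1[w_v(t)\in A]$, and put $\sigma_t=FD_tF^*\preceq\rho$. The singular value decomposition of $F$ gives $F^*\rho^{-1/2}F=M$. Hence
$$Q(\sigma_t,\rho)=\operatorname{tr}(D_tMD_tM)=P\big(w_u(t)\in A,\ w_v(t)\in A\big).$$

For each $t$, take the partial traces of $\sigma_t$ and $\rho$ over all coordinates except $t$. Let $\bar\sigma$ and $\bar\rho$ be their averages over $t$. Write $D_A=\sum_{a\in A}e_ae_a^*$. By (9) and (12),
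$$\bar\sigma\succeq(1-o(1))\,SD_AS,\qquad\bar\rho\preceq S^2+o(1)\,pp^*\preceq(1+o(1))\,S^2.$$
The last step uses $\pi_0pp^*=Se_0e_0^*S\preceq S^2$ and $\pi_0\to1$.

Now (Q1) and (Q2) give
$$\begin{aligned}
\sum_tP\big(w_u(t)\in A,\ w_v(t)\in A\big)&\ge T\,Q(\bar\sigma,\bar\rho)\\
&\ge(1-o(1))\,T\,Q(SD_AS,S^2)\\
&=(1-o(1))\,T\sum_{a,a'\in A}S_{aa'}^2\\
&=(1-o(1))\,m\sum_{a,a'\in A}x_ax_{a'}(1+g_{aa'})^2.
\end{aligned}$$
Take $A=\{a\in\Sigma:a>s\}$ and integrate over $s\in[0,1]$. Only finitely many sets $A$ occur, so
$$\mathbb E_P\,\Lambda(w_u,w_v)\ge(1-o(1))\,m\sum_{a,a'}x_ax_{a'}\min(a,a')(1+g_{aa'})^2.$$
By Step 3, pairs with $u=v$ account for only $o(m)$ of this expectation. Some pair with $u\ne v$ therefore has the required overlap. ∎
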